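# Annealed scoring for sparse covariance estimation with logarithmic dependence on the condition number

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the dimension $p$ exceeds the sample size $n$, the Gaussian log-likelihood of a sparse covariance matrix is non-concave and often unbounded, and standard guarantees in entropy loss deteriorate polynomially with the condition number. We show that a modification of Fisher scoring avoids both difficulties. Suppose that the eigenvalues lie in a known interval $[1/\kappa,1]$ and that $n\ge T=\lceil 6\ln(\kappa np)\rceil$. For every known linear covariance model of dimension $m$, and under a variance condition on quadratic forms, a polynomial-time algorithm returns a positive definite member of the model with risk $O(mT^2/n)$. For Gaussian data and every known covariance graph, a variant is minimax within a factor $O(T^2)$, and a factor $\ln\kappa$ is unavoidable for some graphs. Unknown graphs are treated in two cases: Gaussian data with a minimum signal condition, and sub-Gaussian data whose covariance has bounded factor width. In the second case no signal condition is needed, and the risk is $O(pT^2/n^{1/2})$ once $n$ exceeds a multiple of $T^2$.

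*Some key words:* Condition number; Covariance graph; Entropy loss; Factor width; Fisher scoring; Linear covariance model; Minimax risk; Volumetric barrier.

&nbsp;

The likelihood judges a covariance estimate by its relative error in each direction. This is the natural standard when the estimate will be inverted, as in prediction or generalized least squares, and it is a main reason to prefer likelihood methods to entrywise ones. Relative and absolute errors are comparable for a well-conditioned matrix, so the case for the likelihood is strongest when the matrix is ill-conditioned. We study this case, allowing $p$ to be much larger than $n$.

The theory of sparse covariance estimation largely concerns absolute errors or well-conditioned matrices. Thresholding (Bickel & Levina, 2008) and its positive definite versions (Rothman, 2012; Xue et al., 2012) have guarantees in matrix norms. Cai & Zhou (2012) obtain optimal rates for Bregman losses, and Lam & Fan (2009) obtain rates for local maximizers of a penalized likelihood, in both cases with eigenvalues bounded away from zero. Converting a squared Frobenius error into an entropy loss can cost a factor $\kappa^2$. Some results free of the condition number exist when the structure is placed on the inverse covariance (Kelner et al., 2020; Soloff et al., 2020), where the log-likelihood is concave. Mixture arguments (Yang & Barron, 1999) give logarithmic dependence on $\kappa$, but they produce a predictive density, not a structured covariance matrix or an efficient algorithm.

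Likelihood algorithms for sparse covariance matrices were developed by Chaudhuri et al. (2007) for a known zero pattern, and by Bien & Tibshirani (2011) and Xu & Lange (2017) for an unknown one; see Das et al. (2026) for a recent global search method. Xu & Lange combine a scoring surrogate, a distance penalty and step-halving. They prove that limit points are critical, using a coercivity argument that requires a nonsingular sample covariance. Zwiernik et al. (2017) show that maximum likelihood in a linear covariance model behaves like a convex problem when $n$ exceeds a multiple of $p$. For smaller samples, exact maximization is not even the right goal: the likelihood is almost surely unbounded once the graph has a connected component with more than $n$ vertices (Drton et al., 2019).

We prove that scoring with step-halving nevertheless reaches nearly optimal accuracy after three changes. Each step uses a fresh batch of observations, a ridge is removed geometrically, and the iterate is enlarged in directions where the fit has high leverage. The resulting bound holds for every known linear covariance model and depends on $\kappa$ only through $\ln^2\kappa$. For Gaussian data on a known graph of bounded average degree, the loss per variable tends to zero when $\ln(\kappa p)=o(n^{1/2})$. To our knowledge, no polynomial-time estimator was known to be consistent on all such graphs for $p\gg n$, even when $\kappa$ is only a large power of $n$. We also treat two classes of unknown patterns. Arbitrary unknown patterns with arbitrarily small entries remain open.

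## 1. BACKGROUND AND PROBLEM FORMULATION

Let $X_1,\ldots,X_n$ be independent copies of a vector $X\in\mathbb R^p$ with mean zero and covariance $\Sigma$. Throughout, $p\ge2$, $\kappa\ge9$ is known, and

$$\kappa^{-1}I\preceq\Sigma\preceq I,\qquad n\ge T=\lceil6\ln(\kappa np)\rceil. \tag{1}$$

The letters $c$ and $C$ denote positive constants, which are absolute unless stated otherwise. We measure the error of an estimate $\Gamma\succ0$ by the entropy loss

$$D(\Sigma,\Gamma)=\operatorname{tr}(\Gamma^{-1}\Sigma)-\ln\det(\Gamma^{-1}\Sigma)-p .$$

This is twice the expected excess of the Gaussian negative log-likelihood on a new observation, and hence the target of likelihood cross-validation. It is unchanged when the same congruence is applied to both arguments. Our results concern this order of the arguments only.

A *linear covariance model* is a subspace $\mathcal V$ of symmetric matrices, which we take to contain $I$. Write $m=\dim\mathcal V$. For a graph $G$ with $k$ edges, the model $\mathcal V_G$ consists of the matrices whose off-diagonal entries vanish outside $G$, and $m=p+k$. Toeplitz and variance component models are other examples.

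Our main result does not need normality. It assumes that, for a known $K\ge1$,

$$\operatorname{var}(X^\top MX)\le K\operatorname{tr}(M\Sigma M\Sigma)\quad\text{for all symmetric }M. \tag{2}$$

Gaussian vectors satisfy (2) with $K=2$. It also holds, with $K$ depending on the kurtosis, for linear images of independent centred variables of bounded kurtosis.

Entrywise estimation can fail even when $G$ is known. Take $p/3$ independent triples in which $x_1$, $x_3$ and $z$ are independent standard normal variables and $x_2=x_1+x_3+\sigma z$. The condition number is of order $\sigma^{-2}$. Let $S_G$ be the sample covariance $S$ with all the true zeros imposed. The contrast $u=(1,-1,1)^\top$ in a triple has variance $\sigma^2$, whereas $u^\top S_Gu\ge-2S_{13}$, which exceeds $n^{-1/2}$ with probability bounded away from zero. For any positive definite $\Gamma\succeq S_G$, the matrix $\Gamma^{-1}\Sigma$ therefore has on average at least $cp$ eigenvalues below $\sigma^2n^{1/2}$. Repairing $S_G$ by a ridge or an eigenvalue floor thus leaves a risk of at least $cp\ln(\kappa/n^{1/2})$ when $\kappa\ge Cn^{1/2}$.

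### 1·1. *Fisher scoring*

For $\Gamma\succ0$ and symmetric $B$ and $B'$, define

$$\langle B,B'\rangle_\Gamma=\operatorname{tr}(\Gamma^{-1}B\Gamma^{-1}B'),\qquad \|B\|_\Gamma=\|\Gamma^{-1/2}B\Gamma^{-1/2}\|_F .$$

The norm decreases as $\Gamma$ increases in the semidefinite order. Up to an additive constant, the scoring approximation of $\ln\det B+\operatorname{tr}(B^{-1}S)$ at $\Gamma$ is $\|B-S\|_\Gamma^2/2$. This is the likelihood part of the surrogate of Xu & Lange (2017), and minimizing it repeatedly over $\mathcal V$ is the iteration of Anderson (1973).

If $\Sigma\in\mathcal V$ and $S$ is independent of $\Gamma$, the minimizer is unbiased for $\Sigma$, however poor $\Gamma$ may be. The obstacle is therefore variance. Kamath et al. (2019) and Cheng et al. (2019) improve a preconditioner over $O(\ln\kappa)$ rounds in private and robust covariance estimation, and we borrow that idea. Their rounds use more than $p$ observations and are accurate in every direction. When $n\ll p$, many directions may be impossible to estimate, and errors in them must be kept from contaminating later rounds.

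## 2. ANNEALED SCORING

### 2·1. *Step-halving along a ridge path*

Form $T$ disjoint batches of size $b=\lfloor n/T\rfloor\ge n/(2T)$, with sample covariances $S_0,\ldots,S_{T-1}$. Put $\varepsilon_t=(np)^{1/2}(3/4)^t$ and $\Gamma_0=\varepsilon_0I$. Round $t$ chooses a weight $\Gamma_t^+\succeq\Gamma_t$, computes an estimate $B_t\succeq0$ from $S_t$, and sets

$$\Gamma_{t+1}=\tfrac12\Gamma_t^++\tfrac12\left(B_t+\tfrac12\varepsilon_tI\right). \tag{3}$$

Write $M_+$ for the positive part of a symmetric matrix $M$, and let

$$e_t=\|B_t-\Sigma\|_{\Gamma_t^+}^2,\qquad A_t=(\Gamma_t^+)^{-1/2}\Sigma(\Gamma_t^+)^{-1/2},\qquad y_t=\|(A_t-2I)_+\|_F^2 .$$

Thus $e_t$ is the weighted least squares error of round $t$, and $y_t$ measures how far the weight understates the true variances. The following deterministic statement underlies all our upper bounds.

PROPOSITION 1. *Under* (1), *for any choices of $\Gamma_t^+\succeq\Gamma_t$ and $B_t\succeq0$,*

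$$D(\Sigma,\Gamma_T)\le2\sum_{t<T}e_t+\sum_{t<T}\ln\frac{\det\Gamma_t^+}{\det\Gamma_t}+\frac2n. \tag{4}$$

*Moreover, $y_0=0$ and $y_t\le4e_{t-1}$ for $1\le t<T$.*

The errors in (4) add and are not amplified. They need not be small, and the iterates need not stay in a region where the log-likelihood is concave.

### 2·2. *Controlling leverage*

We now specify $\Gamma_t^+$ and $B_t$ for a linear model. Equip $\mathcal V$ with the inner product

$$[B,B']_\Gamma=\langle B,B'\rangle_\Gamma+(np)^{-1}\operatorname{tr}(BB').$$

Given an orthonormal basis $E_1,\ldots,E_m$ for this inner product, define the *leverage matrix*

$$V(\Gamma)=\sum_{a=1}^m\bigl(\Gamma^{-1/2}E_a\Gamma^{-1/2}\bigr)^2 .$$

It does not depend on the basis, and its trace is at most $m$. For a unit vector $u$, the quantity $u^\top V(\Gamma)u$ plays the role of the number of parameters fitted in direction $u$.

Let $v=b/(16K)$. Round $t$ consists of three steps.

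*Step* 1. Start from $\Gamma=\Gamma_t$. While $V(\Gamma)$ has an eigenvalue greater than $v$, with unit eigenvector $u$, replace $\Gamma$ by $\Gamma+\Gamma^{1/2}uu^\top\Gamma^{1/2}$. Call the result $\Gamma_t^+$.

*Step* 2. Let $\widetilde B_t$ minimize $\|B-S_t\|^2_{\Gamma_t^+}+\|B\|_F^2/(np)$ over $B\in\mathcal V$. Let $B_t$ be the positive semidefinite matrix nearest to $\widetilde B_t$ in the norm $\|\cdot\|_{\Gamma_t^+}$.

*Step* 3. Apply (3).

We call each replacement in Step 1 an *inflation*. The number of inflations is controlled by the log-determinant of the regularized Fisher information, a version of the volumetric barrier of Vaidya (1996) and Anstreicher (2000).

The iterates may leave $\mathcal V$. We return to the model at the end by setting

$$\widehat\Sigma=\operatorname*{argmin}_{B\in\mathcal V,\ B\succ0}D(B,\Gamma_T). \tag{5}$$

This problem is convex. It is the dual likelihood fit of Kauermann (1996), with $\Gamma_T$ in place of the sample covariance.

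### 2·3. *Risk bound*

THEOREM 1. *Let $\mathcal V$ be any linear covariance model of dimension $m$. If $\Sigma\in\mathcal V$ and* (1) *and* (2) *hold, then $\widehat\Sigma$ is a positive definite member of $\mathcal V$ and*

$$E\,D(\Sigma,\widehat\Sigma)\le\frac{120\,K\,m\,T^2}{n}.$$

*For every dataset, the total number of inflations is at most $60KmT^2/n$.*

The proof is in Appendix 1. Each inflation and each round needs only linear algebra on matrices of orders $m$ and $p$, and (5) is a determinant maximization problem (Vandenberghe et al., 1998). The cost is therefore polynomial in $n$, $p$, $K$ and $\ln\kappa$. Here and below we work in real arithmetic and treat eigendecompositions and convex subproblems as solved exactly.

## 3. SPARSE COVARIANCE MATRICES

### 3·1. *Known graphs*

For Gaussian data, let $R(G)$ be the minimax risk in the loss $D$ over the matrices in $\mathcal V_G$ that satisfy (1). The infimum is over all estimators, with no restriction on sparsity or computation. Let $\nu(G)$ be the largest number of edges in a subgraph of $G$ whose degrees are all at most $n$.

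THEOREM 2. *Suppose that $n\ge T$ and the data are Gaussian.*

(i) *For every graph $G$ on $p$ vertices,*

$$c\,\frac{p+\nu(G)}n\le R(G)\le C\,\frac{p+\nu(G)}n\,T^2 .$$

*The upper bound is attained in polynomial time by an estimator in $\mathcal V_G$.*

(ii) *If $p>2n$, there is a forest $G$ with*

$$R(G)\ge\frac p{12n}\ln(1+\kappa/9).$$

Part (i) holds graph by graph. Restricting attention to polynomial-time estimators therefore costs at most a factor $CT^2$ in any covariance graph model. Part (ii) shows that the dependence on $\kappa$ cannot be removed. On some forests no estimator has risk $o(p)$ when $\ln\kappa$ is of order $n$.

### 3·2. *Unknown graphs with detectable edges*

Ill-conditioning does not affect the accuracy of individual sample correlations. Selection can thus be separated from fitting under the usual signal condition.

COROLLARY 1. *There is a constant $C_0$ with the following property. Put $\eta=C_0\{(\ln p)/n\}^{1/2}$. Suppose that the data are Gaussian,* (1) *holds, $n\ge2T$ and $\eta\le1/4$. Suppose also that the graph of $\Sigma$ has $k$ edges, each with absolute correlation at least $4\eta$. Threshold the sample correlations of half the data at $2\eta$, and apply Theorem 1 on the selected graph to the other half. With probability at least $1-1/p$ the selected graph is correct, and conditionally on that event the risk is at most $C(p+k)T^2/n$.*

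On this event the estimate lies in the constraint set of Xu & Lange (2017), although $k$ was not supplied.

### 3·3. *Unknown graphs of bounded factor width*

Entries too small to detect individually can still determine the small eigenvalues of $\Sigma$. We next treat a class in which such entries are allowed.

For $2\le w\le p$, let $\mathcal W_w$ be the closed convex cone of sums of matrices $zz^\top$ in which each $z$ has at most $w$ nonzero coordinates. Its members have *factor width* at most $w$ (Boman et al., 2005). They are the covariances generated by uncorrelated latent variables that each affect at most $w$ observed variables. The number of latent variables, their locations and their loadings are unrestricted.

Diagonally dominant covariance matrices belong to $\mathcal W_2$. Every covariance matrix whose graph has treewidth less than $w$ belongs to $\mathcal W_w$ (Agler et al., 1988). This includes forests, block diagonal matrices with blocks of size at most $w$, and moving averages of order less than $w$ observed in an unknown order.

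For this class, run (3) with

$$\Gamma_t^+=\Gamma_t,\qquad B_t=\operatorname*{argmin}_{B\in\mathcal W_w}\|B-S_t\|_{\Gamma_t}. \tag{6}$$

Then let $\widehat\Sigma_w$ minimize $D(B,\Gamma_T)$ over $B\in\mathcal W_w$ with $\kappa^{-1}I\preceq B\preceq I$. Each subproblem is convex and involves at most $p^w$ semidefinite blocks of order $w$, so the cost is polynomial for fixed $w$.

THEOREM 3. *Suppose that $\Sigma\in\mathcal W_w$,* (1) *holds, and $E\exp(a^\top X)\le\exp(K_0\,a^\top\Sigma a/2)$ for all $a\in\mathbb R^p$. There is a constant $C$ depending only on $K_0$ such that, if $n\ge CwT^2$, then*

$$E\,D(\Sigma,\widehat\Sigma_w)\le C\,p\,T^2(w/n)^{1/2}.$$

*For Gaussian data with $n\ge T$ and $p\ge n^{1/2}$, the minimax risk over this class is at least $cp/n^{1/2}$.*

For fixed $w$, the loss per variable thus tends to zero when $\ln(\kappa p)=o(n^{1/4})$. No knowledge of the pattern, degree bound or lower bound on the nonzero entries is required.

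## 4. DISCUSSION

Proposition 1 reduces estimation in entropy loss to a logarithmic number of weighted least squares problems. Each must tolerate a weight that understates some variances. Inflation secures this in a linear model, while in $\mathcal W_w$ it holds because positive semidefinite terms cannot cancel. Neither argument needs a maximizer of the likelihood to exist.

Two questions remain. First, on the forests of Theorem 2(ii), the upper bound grows like $\ln^2\kappa$ and the lower bound like $\ln\kappa$. The extra logarithm comes from dividing the sample into batches, and we do not know whether a polynomial-time method can avoid it. Second, we have not treated arbitrary sparse patterns without a signal condition. The least squares step is then a sparse regression with a possibly ill-conditioned design.

The procedure of §2 needs upper bounds on $\kappa$ and $K$, although overstating $\kappa$ by a fixed power changes only the constant. We have not optimized the constants or studied numerical performance.

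## APPENDIX 1

*Proofs of Proposition 1 and Theorem 1*

We first compare the loss before and after one half-step.

LEMMA A1. *Let $H\succ0$, $H/2\preceq F\preceq H$ and $\widehat F\succeq0$. Then*

$$D(H+F,\,I+\widehat F)\le D(H,I)+2\|\widehat F-F\|_F^2 .$$

*Proof.* Put $g=\|(H-I)(H+I)^{-1}\|_F$. For $0\le s\le1$, let $P_s=H+sF$, $Q_s=(I+sF)^{-1}$ and $\phi(s)=D(P_s,I+sF)$. Since $P_s-Q_s^{-1}=H-I$, differentiation gives

$$-\phi'(s)=\operatorname{tr}\{F(Q_sP_sQ_s-2Q_s+P_s^{-1})\}=\operatorname{tr}\{Q_sFQ_s\,(H-I)P_s^{-1}(H-I)\}.$$

We have $P_s^{-1}\succeq H^{-1}/2$ and

$$Q_sFQ_s=(F^{-1}+2sI+s^2F)^{-1}\succeq(2H^{-1}+2I+H)^{-1}\succeq\tfrac12H(I+H)^{-2}.$$

The trace of a product of two positive semidefinite matrices is monotone in each factor. Hence $-\phi'(s)\ge g^2/4$, and

$$D(H+F,I+F)\le D(H,I)-g^2/4. \tag{A1}$$

Now write $P=P_1$, $Q=Q_1$, $\widehat Q=(I+\widehat F)^{-1}$ and $\Delta=\widehat F-F$. We use the identity $\widehat Q=Q-Q\Delta Q+Q\Delta\widehat Q\Delta Q$ and the concavity bound $\ln\det(I+\widehat F)-\ln\det(I+F)\le\operatorname{tr}(Q\Delta)$. Together they give

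$$D(P,I+\widehat F)-D(P,I+F)\le\operatorname{tr}\{Q(I-H)Q\,\Delta\}+\operatorname{tr}(QPQ\,\Delta\widehat Q\Delta). \tag{A2}$$

Since $Q(I+H)Q\preceq(I+2F)(I+F)^{-2}\preceq I$, the matrix $Q(I+H)^{1/2}$ is a contraction. It follows that $\|Q(I-H)Q\|_F\le g$, so the first term in (A2) is at most $g\|\Delta\|_F$. Also $\widehat Q\preceq I$ and $QPQ\preceq3F(I+F)^{-2}\preceq3I/4$, so the second is at most $3\|\Delta\|_F^2/4$. Add (A1) and use $g\|\Delta\|_F-g^2/4\le\|\Delta\|_F^2$. □

*Proof of Proposition 1.* Let $\Sigma_t=\Sigma+\varepsilon_tI$. These matrices satisfy

$$\Sigma_{t+1}=\tfrac12\Sigma_t+\tfrac12\left(\Sigma+\tfrac12\varepsilon_tI\right).$$

Apply the congruence by $(\Gamma_t^+)^{-1/2}$ to $\Sigma_t$, $\Sigma+\varepsilon_tI/2$ and $B_t+\varepsilon_tI/2$, and call the results $H$, $F$ and $\widehat F$. They satisfy the conditions of Lemma A1, with $\|\widehat F-F\|_F^2=e_t$. By (3) and the invariance of $D$,

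$$D(\Sigma_{t+1},\Gamma_{t+1})\le D(\Sigma_t,\Gamma_t^+)+2e_t\le D(\Sigma_t,\Gamma_t)+\ln\frac{\det\Gamma_t^+}{\det\Gamma_t}+2e_t .$$

The second inequality holds because $\Gamma_t^+\succeq\Gamma_t$.

At the start, $x-\ln(1+x)\le x^2/2$ for $x\ge0$ gives $D(\Sigma_0,\Gamma_0)\le p/(2\varepsilon_0^2)=1/(2n)$. At the end,

$$D(\Sigma,\Gamma_T)-D(\Sigma_T,\Gamma_T)\le\ln\det(I+\varepsilon_T\Sigma^{-1})\le p\kappa\varepsilon_T\le1/n,$$

because $(4/3)^T\ge(\kappa np)^{3/2}$. Summing over the rounds proves (4).

Since $\Sigma\preceq I\preceq\Gamma_0^+$, we have $y_0=0$. In general $y_t^{1/2}$ is the Frobenius distance from $A_t$ to the set $\{M:M\preceq2I\}$. For $t\ge1$, equation (3) gives $B_{t-1}\preceq2\Gamma_t^+$ and $\Gamma_{t-1}^+\preceq2\Gamma_t^+$. Hence

$$y_t\le\|\Sigma-B_{t-1}\|^2_{\Gamma_t^+}\le4e_{t-1}. \qquad\square$$

LEMMA A2. *The total number $J$ of inflations is at most $30KmT/b$.*

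*Proof.* Fix a basis of $\mathcal V$ that is orthonormal for $(np)^{-1}\operatorname{tr}(BB')$. Let $\Phi(\Gamma)$ be the log-determinant of the Gram matrix of $[\cdot,\cdot]_\Gamma$ in this basis. Then $\Phi\ge0$ and $\Phi(\Gamma_0)=m\ln2$. Since $\Gamma_{t+1}\succeq\Gamma_t^+/2$, Step 3 multiplies the quadratic form by at most four, and so increases $\Phi$ by at most $m\ln4$.

Consider an inflation from $\Gamma$ to $\Gamma'$, and write $\bar B=\Gamma^{-1/2}B\Gamma^{-1/2}$. The inverse of $\Gamma'$ is $\Gamma^{-1/2}(I-uu^\top/2)\Gamma^{-1/2}$, so

$$[B,B]_{\Gamma'}=[B,B]_\Gamma-\|\bar Bu\|^2+\tfrac14(u^\top\bar Bu)^2\le[B,B]_\Gamma-\tfrac34\|\bar Bu\|^2 .$$

In a basis orthonormal for $[\cdot,\cdot]_\Gamma$, the Gram matrix $N$ of the new form therefore satisfies

$$\Phi(\Gamma')-\Phi(\Gamma)=\ln\det N\le\operatorname{tr}N-m\le-\tfrac34u^\top V(\Gamma)u<-\tfrac34v .$$

Every inflation is preceded by at most $T-1$ applications of Step 3. Thus $3vJ/4\le mT\ln4$, and substituting $v=b/(16K)$ gives the claim. □

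LEMMA A3. *Under the conditions of Theorem 1, $E\,e_t\le18Km/b$ for every $t<T$.*

*Proof.* Condition on the earlier batches, and let $E_t^*$ denote the conditional expectation. The weight $\Gamma=\Gamma_t^+$ is then fixed and $S_t$ is independent of it. For the basis of §2·2, the normal equations give

$$\widetilde B_t=\sum_a\langle E_a,S_t\rangle_\Gamma E_a .$$

This is linear in $S_t$, so $E_t^*\widetilde B_t$ minimizes $\|B-\Sigma\|_\Gamma^2+\|B\|_F^2/(np)$ over $\mathcal V$. Comparison with $B=\Sigma$ shows that $\|E_t^*\widetilde B_t-\Sigma\|_\Gamma^2\le1/n$.

Write $\bar E_a=\Gamma^{-1/2}E_a\Gamma^{-1/2}$. Using $\|B\|_\Gamma^2\le[B,B]_\Gamma$, then (2), and then the Cauchy–Schwarz inequality, we ob tain

$$E_t^*\|\widetilde B_t-E_t^*\widetilde B_t\|_\Gamma^2\le\frac Kb\sum_a\operatorname{tr}(\bar E_aA_t\bar E_aA_t)\le\frac Kb\operatorname{tr}\{A_t^2V(\Gamma)\}.$$

Each eigenvalue $x$ of $A_t$ satisfies $0\le x\le2+(x-2)_+$. Hence

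$$A_t^2\preceq8I+2(A_t-2I)_+^2 . \tag{A3}$$

Step 1 ensures that $V(\Gamma)\preceq vI$, and $\operatorname{tr}V(\Gamma)\le m$. Therefore $\operatorname{tr}\{A_t^2V(\Gamma)\}\le8m+2vy_t$.

Projection onto the positive semidefinite cone does not increase the distance to $\Sigma$. With $e_{-1}=0$, Proposition 1 now gives

$$E_t^*e_t\le\frac1n+\frac{8Km}b+\frac{y_t}8\le\frac{9Km}b+\frac{e_{t-1}}2 .$$

Take expectations and use induction. □

The next lemma is the Pythagorean inequality for information projections (Csiszár, 1975).

LEMMA A4. *Let $\mathcal K$ be a closed convex set of symmetric matrices containing $\Sigma\succ0$, and let $\Gamma\succ0$. The minimizer $B$ of $D(\cdot,\Gamma)$ over the positive definite members of $\mathcal K$ exists, and $D(\Sigma,B)\le D(\Sigma,\Gamma)$.*

*Proof.* The objective is strictly convex and tends to infinity when an eigenvalue tends to zero or infinity. It therefore has a unique minimizer, at which the first-order condition gives

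$$D(\Sigma,\Gamma)-D(\Sigma,B)-D(B,\Gamma)=\operatorname{tr}\{(\Gamma^{-1}-B^{-1})(\Sigma-B)\}\ge0. \qquad\square$$

*Proof of Theorem 1.* Each inflation doubles the determinant, so the second sum in (4) equals $J\ln2$. By Proposition 1 and Lemmas A2–A4,

$$E\,D(\Sigma,\widehat\Sigma)\le\frac{36KmT}b+\frac{21KmT}b+\frac2n\le\frac{120KmT^2}n .$$

The bound on the number of inflations follows from Lemma A2 and $b\ge n/(2T)$. □

## APPENDIX 2

*Proof of Theorem 2*

*Upper bound in* (i). Greedily construct a maximal subgraph $G'$ of $G$ with degrees at most $n$. Let $U$ be its set of vertices of degree $n$, and let $W$ be the complement of $U$. Then $|U|\le2\nu(G)/n$. By maximality, every edge of $G$ within $W$ belongs to $G'$. The marginal model on $W$ therefore has dimension at most $p+\nu(G)$.

Apply Theorem 1 on $W$ to obtain $\widehat\Sigma_W$; its proof also applies if $|W|=1$, and this step is omitted if $W$ is empty. Return $\widehat\Sigma_W\oplus I_U$. The conditional covariance $\Sigma_{U\mid W}$ is at least $I/\kappa$, and $\Sigma_{UU}\preceq I$. Hence

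$$\begin{aligned}
D(\Sigma,\widehat\Sigma_W\oplus I_U)&=D(\Sigma_{WW},\widehat\Sigma_W)+\operatorname{tr}\Sigma_{UU}-|U|-\ln\det\Sigma_{U\mid W}\\
&\le D(\Sigma_{WW},\widehat\Sigma_W)+|U|\ln\kappa .
\end{aligned}$$

Taking expectations proves the bound.

*Lower bound in* (i). Choose a subgraph with $\nu(G)$ edges and degrees at most $n$, and put $N=p+\nu(G)$. For $s\in\{-1,1\}^N$, let $Z_s$ be the symmetric matrix that carries the signs $s$ on the diagonal and on these edges, and is zero elsewhere.

We use the following result of Bandeira & van Handel (2016). A symmetric $p\times p$ matrix with independent random signs on a fixed pattern, having at most $d$ nonzero entries per row, has expected operator norm at most $C\{d^{1/2}+(\ln p)^{1/2}\}$. Here $d\le n+1$ and $\ln p\le n$. By Markov's inequality, the set $\mathcal S$ of vectors with $\|Z_s\|\le C_1n^{1/2}$ contains at least half the cube, for an absolute constant $C_1$. It is closed under $s\mapsto-s$.

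A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ points. Greedy selection, started from an antipodal pair, gives $M$ points of $\mathcal S$ at pairwise distances greater than $N/4$, where

$$\ln M\ge\max(\ln2,\ N/8-\ln2)\ge N/16 .$$

For these points set

$$\Sigma_s=\tfrac23\left(I+\theta n^{-1/2}Z_s\right), \tag{A4}$$

where $\theta\le\min\{1/(2C_1),1/4\}$ is a small constant. These matrices belong to $\mathcal V_G$ and to $\mathcal K=\{B:I/3\preceq B\preceq I\}$. By Lemma A4 we may restrict attention to estimators with values in $\mathcal K$, where $D$ is comparable to the squared Frobenius distance.

The squared distances between distinct matrices (A4) are at least $c\theta^2N/n$. The Kullback–Leibler divergences between the corresponding samples are at most $C\theta^2N$. For small enough $\theta$, Fano's inequality gives a risk of at least $cN/n$; if $M=2$, use Le Cam's two-point bound instead.

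*Part* (ii). Let $G$ consist of $\lfloor p/(2n+1)\rfloor\ge p/(6n)$ disjoint stars with $2n$ leaves each. Any remaining variables are isolated and have variance one. Put $\sigma^2=9/\kappa\le1$. Independently for each star, draw $\beta$ uniformly from the unit sphere of $\mathbb R^{2n}$ and use the block

$$\frac13\begin{pmatrix}I&\beta\\ \beta^\top&1+\sigma^2\end{pmatrix}.$$

Before division by three, this block has eigenvalues equal to one, apart from two whose product is $\sigma^2$ and whose sum is $2+\sigma^2$. Condition (1) therefore holds.

The Bayes estimator under $D$ is the posterior mean $\Sigma^*$, and its risk is $E(\ln\det\Sigma^*-\ln\det\Sigma)$. Each star contributes

$$E\ln\{1+(1-\|\beta^*\|^2)/\sigma^2\},$$

where $\beta^*$ is the posterior mean of $\beta$.

Within a star, the centre follows a linear regression on the leaves with coefficient $\beta$. Let $\Pi$ project onto the row space of the $n\times2n$ matrix of leaf observations. It has rank $n$ and is independent of $\beta$, so $E\|\Pi\beta\|^2=1/2$. Reversing the sign of $(I-\Pi)\beta$ preserves both the prior and the likelihood. Thus $\beta^*$ is the posterior mean of $\Pi\beta$, and $E\|\beta^*\|^2\le1/2$.

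By concavity, $\ln(1+x/\sigma^2)\ge x\ln(1+1/\sigma^2)$ for $0\le x\le1$. Each star therefore contributes at least $\tfrac12\ln(1+\kappa/9)$, and summing over the stars completes the proof. □

*Proof of Corollary 1*

Let $S$ be the sample covariance of the first $\lfloor n/2\rfloor$ observations. For a large enough $C_0$, Bernstein's inequality and a union bound show that, with probability at least $1-1/p$,

$$|S_{ij}-\Sigma_{ij}|\le\eta(\Sigma_{ii}\Sigma_{jj})^{1/2}\quad\text{for all }i,j.$$

On this event the absolute sample correlation is at most $\eta/(1-\eta)<2\eta$ for a non-edge, and at least $3\eta/(1+\eta)>2\eta$ for an edge. The selected graph is then correct. The other half of the sample is independent of this event and has at least $T$ observations, so Theorem 1 applies with $K=2$ and $m=p+k$. □

*Proof of Theorem 3*

The bound for one round follows the self-regularization argument for non-negative least squares (Slawski & Hein, 2013); a related argument is used by Soloff et al. (2020).

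Condition on the batches before round $t$. For each set of $w$ coordinates, the vectors $\Gamma_t^{-1}z$ with $z$ supported on that set form a subspace of dimension $w$. On any fixed subspace of this dimension, with probability at least $1-2e^{-x}$, every vector $a$ in it satisfies

$$|a^\top(S_t-\Sigma)a|\le C\left\{\left(\frac{w+x}b\right)^{1/2}+\frac{w+x}b\right\}a^\top\Sigma a,$$

where $C$ depends only on $K_0$ (Vershynin, 2018, Theorem 4.6.1).

Take $x=w\ln p+\ln(2T\kappa n)$, which is at most a constant multiple of $wT$, and apply a union bound over the coordinate sets and rounds. With probability at least $1-1/(\kappa n)$, all these relative errors are at most $\tau=CT(w/n)^{1/2}$. The condition on $n$ lets us assume $\tau\le1/64$. On this event, summing over the terms $zz^\top$ of $B$ gives

$$|\langle S_t-\Sigma,B\rangle_{\Gamma_t}|\le\tau\langle\Sigma,B\rangle_{\Gamma_t}\qquad(B\in\mathcal W_w,\ t<T). \tag{A5}$$

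Both $B_t$ and $\Sigma$ belong to $\mathcal W_w$. The optimality condition for (6), followed by (A5), yields

$$e_t\le\langle S_t-\Sigma,B_t-\Sigma\rangle_{\Gamma_t}\le\tau\langle\Sigma,B_t+\Sigma\rangle_{\Gamma_t}\le\tau\left(2\|A_t\|_F^2+\|A_t\|_F\,e_t^{1/2}\right).$$

Since $\tau\le1$, solving this quadratic inequality gives $e_t\le4\tau\|A_t\|_F^2$. By (A3) and Proposition 1, $\|A_t\|_F^2\le8p+8e_{t-1}$, where $e_{-1}=0$. Thus

$$e_t\le32\tau p+e_{t-1}/2,$$

and $e_t\le64\tau p$ by induction. Proposition 1 and Lemma A4 give $D(\Sigma,\widehat\Sigma_w)\le128\tau pT+2/n$ on the event.

Off the event, both matrices have eigenvalues in $[1/\kappa,1]$, so the loss is at most $p\kappa$. This contributes at most $p/n$ to the risk, which proves the upper bound.

For the lower bound, let $q=\lceil n^{1/2}\rceil\le p$. Apply construction (A4) to a graph consisting of $\lfloor p/q\rfloor$ disjoint cliques of size $q$, with any remaining vertices isolated. Its degrees are at most $n$, and $p+\nu(G)\ge pq/4$. Since $\theta qn^{-1/2}\le1/2$, the matrices (A4) are diagonally dominant and belong to $\mathcal W_2\subseteq\mathcal W_w$. The proof of Theorem 2(i) gives a risk of at least $cpq/n\ge cp/n^{1/2}$. □
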